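\documentclass[10pt, reqno]{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\cto}{\rightsquigarrow}

\begin{document}

\title[Polish topologies for partial sums and maxima]
{Polish topologies for functional convergence of partial sums and maxima of heavy-tailed sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Partial sums of a heavy-tailed time series with clustered extremes often converge in neither the $J_1$ nor the $M_1$ topology. We ask when they converge in some Polish topology on the space of c\`adl\`ag functions that lies between convergence in measure and $J_1$. For sequences that admit a Poisson cluster approximation, and whose stable limit has jumps of both signs, we give a necessary and sufficient condition on the shapes of the clusters. Under this condition we construct a Polish topology, weaker than $M_1$, in which the sums converge jointly with the maxima. Consider in particular a linear process whose i.i.d.\ innovations have two comparable regularly varying tails, under the usual summability and centering assumptions. If at least two coefficients $\varphi_j$ are nonzero and $\sum_j\varphi_j\ne0$, the condition is $\max_j|\varphi_j|<|\sum_j\varphi_j|$. We also show that the Skorohod $M_2$ and $J_2$ topologies are not Polish.
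\end{abstract}

\maketitle

\section{Introduction}\label{S:intro}

Let $(X_i)$ be a stationary sequence with regularly varying tails of index $\alpha\in(0,2)$. For constants $a_n\to\infty$ and $b_n=o(a_n)$ consider the partial sum and maxima processes
\begin{equation}\label{e:VW}
V_n(t)=\sum_{i=1}^{\lfloor nt\rfloor}\frac{X_i-b_n}{a_n},\qquad
W_n(t)=0\vee\bigvee_{i=1}^{\lfloor nt\rfloor}\frac{X_i}{a_n}.
\end{equation}
For independent $X_i$ and suitable constants they converge jointly, in the Skorohod $J_1$ topology, to a stable L\'evy process and an extremal process; see Chow and Teugels~\cite{ChTe} and Resnick~\cite{Re86}. Under dependence, large values come in clusters and several jumps of $V_n$ merge into one jump of the limit. The choice of topology then becomes the main difficulty.

The basic example is the linear process
\begin{equation}\label{e:MA}
X_i=\sum_{j\in\Z}\varphi_jZ_{i-j},\qquad \beta:=\sum_{j\in\Z}\varphi_j\neq0.
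\end{equation}
Here the $Z_i$ are i.i.d., the function $\PP(|Z_1|>y)$ is regularly varying with index $-\alpha$, and $\PP(Z_1>y)/\PP(|Z_1|>y)\to p$ as $y\to\infty$. We assume that $Z_1$ is symmetric if $\alpha=1$, and that
\begin{equation}\label{e:sum}
\sum_{j\in\Z}|\varphi_j|^{\gamma}<\infty\qquad\text{for some }0<\gamma<\alpha,\ \gamma\le1.
\end{equation}
We choose $a_n$ so that $n\PP(|Z_1|>a_n)\to1$, and put $b_n=\beta\,\E Z_1$ if $\alpha>1$ and $b_n=0$ otherwise.

Avram and Taqqu~\cite{AvTa} showed that $J_1$ convergence fails for finite filters with at least two nonzero coefficients. For nonnegative coefficients they obtained $M_1$ convergence, a result later improved by Louhichi and Rio~\cite{LoRi}. Basrak and Krizmani\'c~\cite{BaKr} obtained $M_2$ convergence for one-sided filters with
\begin{equation}\label{e:AT}
0\le\frac1\beta\sum_{j\le k}\varphi_j\le1\qquad\text{for all }k,
\end{equation}
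and Krizmani\'c~\cite{Kr} extended this to the pair $(V_n,W_n)$. In Remark~3.3 of that paper he records the open question of whether the $M_2$ topology is Polish. For coefficients of arbitrary signs, Balan, Jakubowski and Louhichi~\cite{BJL12,BJL16} answered the problem of finding a suitable topology with the $S$ topology of Jakubowski~\cite{Ja}, which is not metrizable. For more general regularly varying sequences, Basrak, Krizmani\'c and Segers~\cite{BKS} proved $M_1$ convergence when the extremes in a cluster have one sign. Basrak, Planini\'c and Soulier~\cite{BPS} removed this restriction by passing to a larger space of decorated functions.

Beyond $M_1$, then, these results either leave the space of c\`adl\`ag functions or use a topology that is not known to be Polish. Polish spaces are the usual setting of weak convergence, and in particular of both halves of Prohorov's theorem. It is therefore natural to ask whether this loss can be avoided.

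To make the question precise, let $D$ be the space of real c\`adl\`ag functions on $[0,1]$ that are left continuous at $1$, as in Skorohod~\cite{Sk}. Accordingly, the values of $V_n$, $W_n$ and similar processes at $t=1$ are replaced by their left limits. Call a topology on $D$ \emph{admissible} if it is weaker than $J_1$ and stronger than the topology of convergence in Lebesgue measure. The words ``weaker'' and ``stronger'' allow equality, so all four Skorohod topologies are admissible. Our question is the following: \emph{for which sequences does $V_n$ converge in distribution in some admissible Polish topology?}

Theorem~\ref{t:main} answers it for sequences that have a Poisson cluster approximation and whose stable limit has jumps of both signs. For the linear process \eqref{e:MA} with $0<p<1$ and at least two nonzero coefficients, such a topology exists if and only if
\begin{equation}\label{e:crit}
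\max_{j}|\varphi_j|<\Big|\sum_j\varphi_j\Big|.
\end{equation}
Neither of \eqref{e:AT} and \eqref{e:crit} implies the other. For instance, when $0<p<1$:
\begin{itemize}
\item the sums of $Z_i-Z_{i-1}+Z_{i-2}$ converge in $M_2$, but in no admissible Polish topology;
\item the sums of $2Z_i+2Z_{i-1}-Z_{i-2}$ converge in none of the four Skorohod topologies, but do converge in an admissible Polish topology;
\item the sums of an AR(1) process with coefficient in $(-1,0)$ converge in no admissible Polish topology.
\end{itemize}
When both conditions hold, the joint limit theorem of~\cite{Kr} is valid in a Polish topology between $M_2$ and $M_1$. The $M_2$ topology itself is not Polish (Corollary~\ref{c:M2}).

Here is the reason for \eqref{e:crit}. If the limit theorem holds in some metric, a jump can be replaced by a cluster at arbitrarily small cost. The same can then be done to the jumps inside that cluster, and so on. Unless the jumps shrink under this iteration, it produces a Cauchy sequence with no c\`adl\`ag limit. The larger part of the work is to show that obstructions of this kind are the only ones.

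We take the description of clusters from~\cite{BPS}. Recording the ordered values that a path takes near a given time is related to the space $F$ of Whitt~\cite[Chapter 15]{Wh} and to the treatment of $J_1$ and $M_1$ by Freeman and Swart~\cite{FrSw}. Refining a Polish topology so that semicontinuous functions become continuous is a standard device of descriptive set theory; see Kechris~\cite{Ke}.

The new topologies are constructed in Section~\ref{S:top}. Section~\ref{S:FLT} contains the functional limit theorem and its converse. In Section~\ref{S:appl} we verify its hypothesis for linear processes and for stationary sequences under standard cluster and small-value conditions.

\section{Polish topologies weaker than $M_1$}\label{S:top}

For $x\in D$ let $\|x\|$ be the supremum norm, and put $x(0-)=x(0)$ and $\Delta x(t)=x(t)-x(t-)$. For $q\in\ell^1=\ell^1(\Z)$ put
$$S_q(y)=\sum_{j\le y}q_j\quad(-\infty\le y\le\infty),\qquad\sigma(q)=S_q(\infty),$$
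and write $\hat q=q/\sigma(q)$ when $\sigma(q)\ne0$.

\begin{defn}
A set $\cQ\subset\ell^1\setminus\{0\}$ is \emph{tame} if $\sigma\neq0$ on $\cQ$ and the following conditions hold.
\begin{itemize}
\item[(T1)] There is $c\in(0,\infty)$ such that $|\sum_{i<j}\hat q_i|\le c\,(1-\hat q_j)$ for all $q\in\cQ$ and $j\in\Z$.
\item[(T2)] For every $g>0$ there is $\epsilon>0$ such that, whenever $q\in\cQ$ and $\hat q_j>1-\epsilon$,
$$\sup_{k<j}\Big|\sum_{i\le k}\hat q_i\Big|\le g\qquad\text{and}\qquad\sup_{k>j}\Big|\sum_{i\ge k}\hat q_i\Big|\le g.$$
\item[(T3)] The numbers $\kappa_\pm=\sup\{(-\hat q_j)^+:q\in\cQ,\ \pm\sigma(q)>0,\ j\in\Z\}$, with $\sup\emptyset=0$, are finite, and $\kappa_+\kappa_-<1$.
\end{itemize}
\end{defn}

The next definition describes the way in which $V_n$ approaches its limit. Here $n$ may run through any infinite subset of $\N$.

\begin{defn}
Let $x_n,x\in D$. Let $\mathbf q=(q^t)_{t\in[0,1]}$ be a family in $\ell^1$ with $\sigma(q^t)=\Delta x(t)$ for all $t$, and with $q^t=0$ outside a countable subset of $(0,1)$. We write $x_n\cto(x,\mathbf q)$ if for every $t\in[0,1]$ there are real numbers $t_n\to t$ such that
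\begin{equation}\label{e:cl}
\lim_{h\downarrow0}\limsup_{n\to\infty}\sup_{s\in[0,1],\,|s-t|<h}\big|x_n(s)-x(t-)-S_{q^t}(n(s-t_n))\big|=0.
\end{equation}
\end{defn}

In this case $\sup_n\|x_n\|<\infty$, by compactness of $[0,1]$, and $x_n(t)\to x(t)$ whenever $q^t=0$. In particular $x_n\to x$ in measure.

\begin{thm}\label{t:top}
For every tame set $\cQ$ there is an admissible Polish topology $\tau$ on $D$ with the following properties.
\begin{itemize}
\item[(a)] $\tau$ is weaker than $M_1$.
\item[(b)] If $x_n\cto(x,\mathbf q)$ and $q^t\in\cQ\cup\{0\}$ for all $t$, then $x_n\to x$ in $\tau$.
\item[(c)] If $x_n\to x$ in $\tau$, then $\sup_n\|x_n\|<\infty$, and $x_n(s_n)\to x(t)$ whenever $s_n\to t$ and $x$ is continuous at $t$.
\item[(d)] The topology $\tau\vee M_2$ generated by $\tau$ and $M_2$ is also Polish.
\end{itemize}
\end{thm}

By (c), $\tau$-convergence to a continuous limit is uniform, as it is for the Skorohod topologies. To construct $\tau$ we first specify how a jump may be split, and then how a splitting is detected in a measurable function.

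A \emph{word} is a finite sequence $w=(u_1,\dots,u_m)$ of pairs $u_i=(a_i,b_i)\in\R^2$. (In this section $a_i$ and $b_i$ always denote such entries.) Words of length $m$ form the space $\R^{2m}$, with the maximum norm $|\cdot|$. Fix $K_+,K_-\ge1$ and a continuous, concave, nondecreasing function $\omega$ on $[0,1]$ with $\omega(0)=0$. Put $K=K_+\vee K_-$ and
$$r(a,b)=K_+(b-a)^++K_-(b-a)^-,\qquad\Omega(d,r)=r\,\omega(d/r)\quad(0\le d\le r),$$
with $\Omega(0,0)=0$. The function $r(\cdot)$ is $2K$-Lipschitz. The function $\Omega$ is continuous and, by concavity of $\omega$, nondecreasing in each variable.

We say that $w$ \emph{refines} the pair $u=(a,b)$ if, with $r=r(u)$, $r_i=r(u_i)$ and $d_i=r-r_i$, we have for all $i$
\begin{gather}
|u_i-u|\le d_i,\label{e:R1}\\
\begin{aligned}
|a_l-a|+r_l&\le d_i+\Omega(d_i,r)\qquad\text{for }l<i,\\
|b_l-b|+r_l&\le d_i+\Omega(d_i,r)\qquad\text{for }l>i.
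\end{aligned}\label{e:R2}
\end{gather}
We write $w\preceq v$, and say that $w$ refines the word $v$, if $w$ is obtained by replacing each pair of $v$ by a refinement of it, possibly empty. This relation is invariant under increasing affine maps of $\R$.

\begin{lem}\label{l:words}
Let $C=2K+1$.
\begin{itemize}
\item[(i)] The relation $\preceq$ is reflexive and transitive. For fixed lengths it is closed.
\item[(ii)] If the sequence $a,a_1,b_1,\dots,a_m,b_m,b$ is monotone, then $w\preceq(a,b)$.
\item[(iii)] If $w\preceq v$ and $\tilde v$ has the same length as $v$, there is $\tilde w\preceq\tilde v$ with $|w-\tilde w|\le C|v-\tilde v|$. In particular $|w|\le C|v|$.
\item[(iv)] If $w\preceq u=(a,b)$, then $r(u_i)\le r(u)$ for all $i$. If equality holds for some $i$, then $u_l=(a,a)$ for $l<i$ and $u_l=(b,b)$ for $l>i$.
\end{itemize}
\end{lem}

\begin{proof}
Reflexivity, closedness and (iv) are immediate. For transitivity let $(u_1,\dots,u_m)$ refine $u$, and refine each $u_i$ further. Let $u'$ be a pair coming from $u_i$, and put
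$$d'=r-r(u')=d_i+(r_i-r(u')).$$
The triangle inequality gives \eqref{e:R1} for $u'$. Let $u''=(a'',b'')$ precede $u'$. If $u''$ comes from $u_l$ with $l<i$, then $|a''-a_l|+r(u'')\le r_l$ by \eqref{e:R1}, and so
$$|a''-a|+r(u'')\le|a_l-a|+r_l\le d_i+\Omega(d_i,r)\le d'+\Omega(d',r).$$
If $u''$ also comes from $u_i$, then
$$|a''-a|+r(u'')\le|a_i-a|+r_i-r(u')+\Omega(r_i-r(u'),r_i)\le d'+\Omega(d',r).$$
Pairs that follow $u'$ are treated in the same way. This proves (i).

For (ii) suppose that $a\le b$; the other case is the same with $K_-$. Then $d_i=K_+(a_i-a)+K_+(b-b_i)$, which gives \eqref{e:R1}. For $l<i$ we have $a_l-a+r_l\le K_+(b_l-a)\le d_i$, and the case $l>i$ is similar.

In (iii) it suffices to treat a single pair $v=(a,b)$. If $a\ne b$, write each entry of $w$ as $(1-y)a+yb$. By \eqref{e:R1}, $|y|+|1-y|\le C$. The same coefficients $y$ define a refinement of every pair $(\tilde a,\tilde b)$ for which $\tilde b-\tilde a$ is zero or has the sign of $b-a$. If $a=b$, all entries of $w$ equal $a$, and by (ii) we may take all entries of $\tilde w$ equal to $\tilde a$. If the two signs are opposite, apply these two cases in turn, passing through the point where the segment from $v$ to $\tilde v$ meets the diagonal. The last assertion is the case $\tilde v=0$.
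\end{proof}

\begin{lem}\label{l:tame}
If $\cQ$ is tame, then $K_\pm$ and $\omega$ can be chosen with the following property. Let $q\in\cQ\cup\{0\}$ and let $y_1\le y_1'\le\dots\le y_m\le y_m'$ belong to $\Z\cup\{\pm\infty\}$. Suppose that each $(y_i,y_i')$ has one of the forms $(y,y)$, $(j-1,j)$ or $(-\infty,\infty)$. Then the word $((S_q(y_i),S_q(y_i')))_{i\le m}$ refines $(0,\sigma(q))$.
\end{lem}

\begin{proof}
If $q=0$, or if $(-\infty,\infty)$ occurs, Lemma~\ref{l:words}(ii) applies. We exclude these cases. Put
$$B=(c+1)(1+\kappa_+\vee\kappa_-),\qquad K_\pm=\frac{B(1+\kappa_\pm)}{1-\kappa_+\kappa_-}.$$
Then $K_\pm\ge B$ and $K_\pm-\kappa_\pm K_\mp=B$. By scaling we may take $\sigma(q)=1$; the case $\sigma(q)=-1$ is the same with the subscripts $\pm$ interchanged. By (T1),
$$|S_q(j-1)|\vee|1-S_q(j)|\le(c+1)(1-q_j)\le B\qquad\text{for all }j.$$
If the $i$th pair comes from $(j-1,j)$ with $q_j\ge0$, then $d_i=K_+(1-q_j)$. For every other pair, $d_i\ge K_+-\kappa_+K_-=B$. Hence \eqref{e:R1} holds.

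It follows from \eqref{e:R1} that the left sides of \eqref{e:R2} are at most $r$. Let $\omega_0(z)\in[0,1]$ be the supremum of these left sides divided by $r$, over all words under consideration and all $i$ with $d_i/r\le z$. If $d_i/r<B/K$, the $i$th pair comes from some $(j-1,j)$ with $1-\hat q_j=d_i/r$. The entries before it are values $S_q(k)$ with $k<j$, and those after it are values $S_q(k)$ with $k\ge j$. So (T2) gives $\omega_0(0+)=0$, and we take for $\omega$ the least concave majorant of $\omega_0$.
\end{proof}

From now on $K_\pm$ and $\omega$ are as in Lemma~\ref{l:tame}. Let $L^0$ be the Polish space of classes of real measurable functions on $[0,1]$, with convergence in measure. We regard $D$ as a subset of $L^0$.

For a pair $u=(a,b)$ and an open interval $I\subset(0,1)$, let $\chi_{u,I}$ equal $a$ on the left half of $I$ and $b$ on the right half. Put $\theta(\delta)=\delta/(2+2\delta)$. We say that $x\in L^0$ \emph{shows} $u$ on $I$ with error $\delta>0$ if either
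\begin{equation}\label{e:show1}
\Leb\{s\in I:|x(s)-\chi_{u,I}(s)|\ge\delta\}<\theta(\delta)\,|I|^2,
\end{equation}
or
\begin{equation}\label{e:show2}
a=b\quad\text{and}\quad\Leb\{s\in I:|x(s)-a|<\delta\}>0.
\end{equation}
Both conditions define open subsets of $L^0$. The square in \eqref{e:show1} forces a nearly perfect fit on short intervals. As a result, the only jumps that a cluster can show in the limit are its individual jumps and its total jump.

We say that $x$ shows the word $v=(u_1,\dots,u_m)$ in a set $O$ with error $\delta$ if it shows the pairs $u_i$ on disjoint intervals $I_1<\dots<I_m$ contained in $O$, with errors $\delta_i$ whose sum is $\delta$. For a $1$-Lipschitz function $\Phi$ on words of length $m$, and for $k\in\N$ and $t\in[0,1]$, define
\begin{equation}\label{e:F}
F^\Phi_k(x,t)=\sup\{\Phi(w)-2C\delta-kh\}\in(-\infty,\infty].
\end{equation}
The supremum is over all $h,\delta>0$, all words $v$ shown by $x$ in $(t-h,t+h)$ with error $\delta$, and all $w\preceq v$ of length $m$. By deleting unused pairs, we may always assume that $v$ has length at most $m$.

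The function $F^\Phi_k(x,t)$ is lower semicontinuous in $x\in L^0$ and nonincreasing in $k$. If $x$ is essentially bounded, then $|v|\le\|x\|_\infty+\delta$, so by Lemma~\ref{l:words}(iii)
\begin{equation}\label{e:coerc}
\Phi(w)-2C\delta-kh\le\Phi(0)+C\|x\|_\infty-C\delta-kh.
\end{equation}
For such $x$, therefore, $F^\Phi_k(x,\cdot)$ is finite, and it is $k$-Lipschitz by its definition.

For $x\in D$ write $u_t(x)=(x(t-),x(t))$. The function $x$ shows $u_t(x)$, with any prescribed error, on all sufficiently short intervals centered at $t$. For $t\in\{0,1\}$ we use intervals adjacent to $t$ instead.

\begin{lem}\label{l:local}
Suppose that $x_n\to x$ in $M_1$, or that $x_n\cto(x,\mathbf q)$ with all $q^t\in\cQ\cup\{0\}$. Along a subsequence, let $x_n$ show a word $v_n$ of fixed length in $(t-h_n,t+h_n)$ with error $\delta_n$, where $h_n\to0$, $v_n\to v$ and $\delta_n\to\delta$. Then there is $\tilde v\preceq u_t(x)$ with $|v-\tilde v|\le\delta$.
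\end{lem}

\begin{proof}
We pass to subsequences freely. Let the $i$th pair $u_{n,i}$ of $v_n$ be shown on $I_{n,i}$ with error $\delta_{n,i}$. Call $s\in I_{n,i}$ good if $|x_n(s)-\chi_{u_{n,i},I_{n,i}}(s)|<\delta_{n,i}$. Under \eqref{e:show1} the proportion of good points in $I_{n,i}$ tends to one, and we choose good points $s_{n,i}$ and $s_{n,i}'$ in the left and right halves. Under \eqref{e:show2} we choose one good point $s_{n,i}=s'_{n,i}$. Any limit $\tilde v$ of the words $((x_n(s_{n,i}),x_n(s_{n,i}')))_i$ satisfies $|v-\tilde v|\le\delta$.

In the $M_1$ case, uniformly convergent parametric representations show that the entries of $\tilde v$ lie in order on the segment from $x(t-)$ to $x(t)$. So Lemma~\ref{l:words}(ii) applies.

In the cluster case we choose the points under \eqref{e:show1} more carefully. If $n|I_{n,i}|$ is bounded, we take them so close to the midpoint that $n(s'_{n,i}-s_{n,i})<1$. If $n|I_{n,i}|\to\infty$, we take both at distance at least $|I_{n,i}|/8$ from $t_n$. These choices are possible for large $n$, since the proportion of good points tends to one. The integer parts of $n(s_{n,i}-t_n)$ and $n(s'_{n,i}-t_n)$ then have limits $y_i$ and $y_i'$ of the kind described in Lemma~\ref{l:tame}. By \eqref{e:cl}, the entries of $\tilde v$ are $x(t-)+S_{q^t}(y_i)$ and $x(t-)+S_{q^t}(y_i')$. Hence $\tilde v\preceq u_t(x)$.
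\end{proof}

\begin{lem}\label{l:cont}
Under either hypothesis of Lemma~\ref{l:local}, $F_k^\Phi(x_n,t)\to F_k^\Phi(x,t)$ for all $\Phi$, $k$ and $t$. Moreover, for every $x\in D$,
\begin{equation}\label{e:germ}
\lim_{k\to\infty}F_k^\Phi(x,t)=\sup\{\Phi(w):w\preceq u_t(x)\}.
\end{equation}
\end{lem}

\begin{proof}
Since $x_n\to x$ in measure, lower semicontinuity gives $\liminf_nF_k^\Phi(x_n,t)\ge F_k^\Phi(x,t)$. For the converse, take a subsequence realizing the upper limit, and choices in \eqref{e:F} that are optimal up to $1/n$. An interval on which \eqref{e:show2} is used may be shortened to length at most $1/n$. By \eqref{e:coerc} all the data are bounded. We may thus assume that the words converge to $w\preceq v=(u_i)$, that the errors converge to numbers $\delta_i\ge0$ with sum $\delta$, that the radii converge to $h$, and that the endpoints of the intervals $I_{n,i}$ converge. The upper limit equals $\Phi(w)-2C\delta-kh$. Fix $\epsilon>0$.

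Call $i$ long if $I_{n,i}$ tends to a nonempty open interval $I_i$. For long $i$, \eqref{e:show1} holds for large $n$. If $I_i'$ is concentric with $I_i$ and slightly shorter, convergence in measure gives
$$\Leb\{s\in I_i':|x(s)-\chi_{u_i,I_i'}(s)|\ge\delta_i+\epsilon\}\le\theta(\delta_i)|I_i|^2<\theta(\delta_i+\epsilon)|I_i'|^2.$$
So $x$ shows $u_i$ on $I_i'$ with error $\delta_i+\epsilon$.

Each of the remaining intervals shrinks to a point, and this point has positive distance from all the $I_i'$. The indices with a given limit point $s$ are consecutive. Replace the corresponding block of $v$ by the single pair $u_s(x)$, which $x$ shows near $s$ with error $\epsilon$. Doing so for every such $s$ gives a word $v^*$. It is shown by $x$ in $(t-h-\epsilon,t+h+\epsilon)$ with error at most $\delta'+m\epsilon$, where $\delta'$ is the sum of the $\delta_i$ over long $i$.

By Lemma~\ref{l:local}, applied to each block, $v$ is within $\delta-\delta'$ of a refinement of $v^*$. By Lemma~\ref{l:words}(i) and (iii), $w$ is within $C(\delta-\delta')$ of a refinement of $v^*$. Therefore
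$$F_k^\Phi(x,t)\ge\Phi(w)-C(\delta-\delta')-2C(\delta'+m\epsilon)-k(h+\epsilon).$$
Letting $\epsilon\to0$ proves the first assertion.

In \eqref{e:germ} the inequality $\ge$ holds because $x$ shows $u_t(x)$ near $t$ with arbitrarily small error. For the reverse inequality take nearly optimal choices for $F_k^\Phi(x,t)$ and let $k\to\infty$. By \eqref{e:coerc} the radii tend to zero, and along a subsequence the other data converge to $w\preceq v$ and $\delta$. Apply Lemma~\ref{l:local} to the constant sequence $x$. Together with Lemma~\ref{l:words} it gives $\tilde w\preceq u_t(x)$ with $|w-\tilde w|\le C\delta$. Hence $\Phi(w)-2C\delta\le\Phi(\tilde w)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:top}]
For a word $w$ put
$$\Psi(w)=\inf\Big\{\frac{r(u')}{4K}+|w-w'|:u'\in\R^2,\ w'\preceq u'\Big\},$$
where $w'$ has the length of $w$. This function is nonnegative and $1$-Lipschitz.

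Suppose that $w$ contains the pair $u$. If $w'\preceq u'$ and $\epsilon=|w-w'|$, then $r(u')\ge r(u)-2K\epsilon$ by Lemma~\ref{l:words}(iv). The expression in braces is then at least $r(u)/(4K)+\epsilon/2$. Hence $\Psi(w)\ge\Psi(u)=r(u)/(4K)$. If equality holds, then along a minimizing sequence $\epsilon\to0$ and $r(u')\to r(u)$, and $u'$ is bounded by \eqref{e:R1}. By closedness, $w\preceq u'$ for some $u'$ with $r(u')=r(u)$. Lemma~\ref{l:words}(iv) now shows that
\begin{equation}\label{e:strict}
\Psi\big(u,(y,y),(y',y')\big)\wedge\Psi\big((y,y),(y',y'),u\big)>\Psi(u)\qquad\text{if }y\ne y'.
\end{equation}
On the other hand, $\Psi(w)\le\Psi(u)$ whenever $w\preceq u$.

Let $F^1_k$ and $F^3_k$ be the functionals \eqref{e:F} for $\Psi$ on words of length $1$ and $3$. Let $F_k^\pm$ be those for $\Phi(a,b)=\pm a$. Give $L^0$ the weakest topology that is stronger than convergence in measure and makes the maps
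$$x\mapsto F_k^{+}(x,t),\ F_k^{-}(x,t),\ F_k^{1}(x,t),\ F_k^{3}(x,t),\qquad k\in\N,\ t\in\mathbb Q\cap[0,1],$$
continuous into $[-\infty,\infty]$. Call the resulting space $\mathcal L$. We define $\tau$ as the topology that $D$ inherits from $\mathcal L$.

We use repeatedly that a $G_\delta$ subset of a Polish space is Polish~\cite[Theorem 3.11]{Ke}. The graph of a lower semicontinuous function $f$ with values in $[0,1]$ is a $G_\delta$ set, being the intersection of the closed set $\{y\ge f(x)\}$ with the open sets $\{y<f(x)+1/l\}$. So $\mathcal L$ is homeomorphic to a $G_\delta$ subset of $L^0\times[-\infty,\infty]^{\N}$, and is Polish.

By \eqref{e:show2}, $F_1^\pm(x,0)\ge\operatorname{ess\,sup}(\pm x)-1$. Together with \eqref{e:coerc}, this shows that the essentially bounded functions form the open set
$$\mathcal L_b=\{x\in\mathcal L:F_1^+(x,0)\vee F_1^-(x,0)<\infty\}.$$
Since our functionals are $k$-Lipschitz in $t$, they are jointly continuous on $\mathcal L_b\times[0,1]$. We claim that
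\begin{equation}\label{e:char}
D=\Big\{x\in\mathcal L_b:\lim_{l\to\infty}F_l^3(x,t)\le\lim_{k\to\infty}F^1_k(x,t)\text{ for all }t\in[0,1]\Big\}.
\end{equation}

The inclusion $\subset$ follows from \eqref{e:germ}. For the other one, note that a function in $\mathcal L_b$ with essential one-sided limits everywhere belongs to $D$. Indeed, its essential right limits form a c\`adl\`ag function that agrees with it at its Lebesgue points. So let $x\in\mathcal L_b$ have no essential right limit at some $t<1$; left limits are treated in the same way. Let $y<y'$ be the essential lower and upper limits of $x(s)$ as $s\downarrow t$.

Put $\lambda=\lim_kF_k^1(x,t)$. By \eqref{e:show2}, $\lambda\ge0$. Take nearly optimal pairs $w_k\preceq v_k$, errors $\delta_k$ and radii $h_k$ for $F^1_k(x,t)$. By \eqref{e:coerc} we have $h_k\to0$ and, along a subsequence, $w_k\to u$ and $\delta_k\to\delta$, where $\Psi(u)-2C\delta\ge\lambda$.

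Given $\epsilon,h>0$, there are intervals $I<I'$ in $(t,t+h)$, with $\inf I>t$, on which $x$ shows $(y,y)$ and $(y',y')$ with error $\epsilon$. For large $k$ the interval of $v_k$ lies to the left of $I$. Hence, for every $l$,
$$F_l^3(x,t)\ge\Psi\big(w_k,(y,y),(y',y')\big)-2C(\delta_k+2\epsilon)-lh.$$
Let $k\to\infty$ and then $\epsilon,h\to0$. By \eqref{e:strict} we obtain
$$\lim_lF_l^3(x,t)\ge\Psi\big(u,(y,y),(y',y')\big)-2C\delta>\Psi(u)-2C\delta\ge\lambda.$$
This proves \eqref{e:char}.

The functionals are nonincreasing in their lower index, so the right side of \eqref{e:char} equals
$$\bigcap_{k\ge1}\big\{x\in\mathcal L_b:\text{for every }t\text{ there is }l\text{ with }F_l^3(x,t)<F_k^1(x,t)+1/k\big\}.$$
Each of these sets is open, by joint continuity and compactness of $[0,1]$. Thus $\tau$ is Polish.

Lemma~\ref{l:cont} gives (a) and (b), and hence admissibility. For (c), observe that $\pm x_n(s)\le F_k^\pm(x_n,t)+k|s-t|$ for all $s$ and $t$, by \eqref{e:show2}. This gives boundedness, and also $\limsup_n\pm x_n(s_n)\le F_k^\pm(x,t)$. At a continuity point of $x$ the right side tends to $\pm x(t)$ as $k\to\infty$, by \eqref{e:germ}.

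For (d), let $d_{M_2}$ be the Hausdorff distance between completed graphs, and let $\overline D$ be the completion of $(D,d_{M_2})$. The maps $A_lx(t)=l\int_t^{t+1/l}x(s\wedge1)\,ds$ are continuous from $\tau$ to the uniform topology, by (c). Also $d_{M_2}(A_lx,x)\to0$: this is clear for step functions, and follows in general by uniform approximation. Therefore
$$\{(x,x):x\in D\}=\{(x,y)\in D\times\overline D:\liminf_ld_{M_2}(A_lx,y)=0\}$$
is a $G_\delta$ subset of $(D,\tau)\times\overline D$. It is homeomorphic to $(D,\tau\vee M_2)$.
\end{proof}

\section{Functional limit theorem}\label{S:FLT}

Let $\nu$ be a nonzero Borel measure on $\ell^1\setminus\{0\}$ with $\nu(\|q\|_1>1)<\infty$ and $\nu(zA)=z^{-\alpha}\nu(A)$ for $z>0$. We call it the \emph{cluster measure}. Its support $\cQ$ in $\ell^1\setminus\{0\}$ is invariant under multiplication by positive numbers.

Let $\Pi=\sum_i\delta_{(T_i,Y_i)}$ be a Poisson process on $[0,1]\times(\ell^1\setminus\{0\})$ with intensity $\Leb\times\nu$. Define $\mathbf Y=(Y^t)$ by $Y^{T_i}=Y_i$, and $Y^t=0$ at all other times. Let $V$ be a L\'evy process without Gaussian part such that $\Delta V(t)=\sigma(Y^t)$ for all $t$. By the L\'evy--It\^o decomposition, $V$ is the compensated sum of these jumps plus a linear drift, and it is $\alpha$-stable. Put
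$$W(t)=\sup_{s\le t}\,\sup_{j\in\Z}Y^s_j,\qquad t\in[0,1].$$
By a Poisson cluster approximation of the processes \eqref{e:VW} we mean the following condition. It is verified in Section~\ref{S:appl}.

\begin{itemize}
\item[(C)] Every subsequence of $\N$ has a further subsequence along which copies of the $V_n$ and of the pair $(V,\Pi)$ can be defined on one probability space so that $V_n\cto(V,\mathbf Y)$ almost surely.
\end{itemize}

A metrizable space is a \emph{Prohorov space} if every weakly compact set of Radon probability measures on it is uniformly tight.

\begin{thm}\label{t:main}
Assume condition {\rm(C)}. If $\cQ$ is tame and $\tau$ is the topology of Theorem~\ref{t:top}, then
\begin{equation}\label{e:joint}
(V_n,W_n)\dto(V,W)\qquad\text{in }(D,\tau)\times(D,M_1).
\end{equation}
Here $\tau$ may be replaced by $\tau\vee M_2$ if, in addition,
\begin{equation}\label{e:ATq}
0\le S_{\hat q}(j)\le1\qquad\text{for all }q\in\cQ,\ j\in\Z.
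\end{equation}
If $V$ has jumps of both signs, the following statements are equivalent:
\begin{itemize}
\item[(i)] $\cQ$ is tame;
\item[(ii)] $V_n\dto V$ in some admissible Polish topology;
\item[(iii)] $V_n\dto V$ in some admissible metrizable topology that makes $D$ a Prohorov space.
\end{itemize}
For such $V$, the topology in {\rm(ii)} can be chosen stronger than $M_2$ if and only if $\cQ$ is tame and \eqref{e:ATq} holds.
\end{thm}

The necessity part rests on three lemmas. Let $D_0=\{x\in D:x(0)=0\}$. For an open interval $I$ put $\osc(x;I)=\sup_{s,s'\in I}|x(s)-x(s')|$. Let $N_\eta(x)$ be the largest number of disjoint open intervals $I\subset(0,1)$ with $\osc(x;I)>\eta$. The functionals $\|\cdot\|$, $\osc(\cdot\,;I)$ and $N_\eta$ are finite on $D$ and lower semicontinuous for convergence in measure.

\begin{lem}\label{l:Baire}
Let $\tau'$ be an admissible Polish topology, let $\emptyset\ne A\subset D$, and let $\eta>0$. Then there are $k\in\N$ and a $\tau'$-open set $G$ meeting $A$ such that $\|x\|\le k$ and $N_\eta(x)\le k$ for all $x\in G\cap A$.
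\end{lem}

\begin{proof}
The sets $\{\|x\|\le k,\ N_\eta(x)\le k\}$ are $\tau'$-closed and cover $D$. Apply the Baire category theorem in the $\tau'$-closure of $A$.
\end{proof}

The next lemma is a case of the well-known support theorem for L\'evy processes.

\begin{lem}\label{l:supp}
If $V$ has jumps of both signs, its law has support $D_0$ in the $J_1$ topology.
\end{lem}

\begin{proof}
Fix $x\in D_0$ and $\epsilon>0$. Write $V(t)=V^u(t)+M^u(t)+c_ut$, where $V^u$ is the sum of the jumps of modulus greater than $u$, and $M^u$ is the independent compensated sum of the other jumps. Choose $u<\epsilon$ so small that $\PP(\|M^u\|<\epsilon)>0$. Choose a step function $z\in D_0$ with values in $\epsilon\Z$ such that $|z(t)+c_ut-x(t)|<2\epsilon$ for all $t$.

The L\'evy measure of $V$ has a positive density on both half-lines, and the jumps of $z$ exceed $u$ in modulus. So with positive probability $V^u$ has the same number of jumps as $z$, with times and sizes as close to those of $z$ as we please. Hence $V$ is within $J_1$ distance $4\epsilon$ of $x$ with positive probability.
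\end{proof}

The third lemma turns the limit theorem into a statement about every path in $D_0$.

\begin{lem}\label{l:split}
Assume that {\rm(C)} holds, that $V$ has jumps of both signs, and that $V_n\dto V$ in an admissible Polish topology $\tau'$. Let $G$ be $\tau'$-open, and let $x\in G\cap D_0$, $t\in(0,1)$ and $q\in\cQ$ satisfy $\sigma(q)=\Delta x(t)$. Then for all $\epsilon,M>0$ there are $y\in G\cap D_0$, $n\in\N$ and $t'$ such that the interval $[t'-M/n,t'+M/n]$ lies in $(t-\epsilon,t+\epsilon)\cap(0,1)$, and on this interval
$$\big|y(s)-x(t-)-S_q(n(s-t'))\big|<\epsilon.$$
\end{lem}

\begin{proof}
Use a coupling from (C). The pairs $(V_n,V)$ are tight in $\tau'\times\tau'$. Since $V_n\to V$ in measure almost surely, every limit law is concentrated on the diagonal. Thus $V_n\to V$ in probability with respect to $\tau'$. Along a further subsequence,
\begin{equation}\label{e:both}
V_n\to V\text{ in }\tau'\quad\text{and}\quad V_n\cto(V,\mathbf Y)\qquad\text{almost surely.}
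\end{equation}

We claim that with positive probability $V\in G$ and some point of $\Pi$ satisfies
\begin{equation}\label{e:point}
|T_i-t|<\epsilon,\qquad|V(T_i-)-x(t-)|+\|Y_i-q\|_1<\epsilon.
\end{equation}
Adding a point $(T,Y)$ to $\Pi$ adds $\sigma(Y)1_{[T,1]}$ to $V$. By the Mecke formula~\cite[Theorem 4.1]{LaPe}, the expected number of points satisfying \eqref{e:point} on the event $\{V\in G\}$ is the measure, under $\PP(V\in\cdot\,)\times\Leb\times\nu$, of the set of triples $(z,T,Y)$ with
$$z+\sigma(Y)1_{[T,1]}\in G,\qquad|T-t|<\epsilon,\qquad|z(T-)-x(t-)|+\|Y-q\|_1<\epsilon.$$
Put $\tilde x=x-\Delta x(t)1_{[t,1]}$, which is continuous at $t$. The set $G$ is $J_1$-open, and addition is $J_1$-continuous at pairs of functions without common discontinuities. So the above set of triples is a neighborhood of $(\tilde x,t,q)$. It has positive measure by Lemma~\ref{l:supp} and because $q\in\cQ$. This proves the claim.

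Choose an outcome with $V\in G$ for which \eqref{e:both} and \eqref{e:point} hold. Then $y=V_n$ has the required properties for large $n$, with $t'$ given by \eqref{e:cl} at the time $T_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
\emph{Sufficiency.} Let $\cQ$ be tame. It is enough to prove almost sure convergence in the couplings given by (C); note that $W_n$ is a function of $V_n$. Almost surely all the $Y_i$ belong to $\cQ$, so $V_n\to V$ in $\tau$ by Theorem~\ref{t:top}(b).

The process $W_n(t)$ differs from $\sup_{s\le t}\Delta V_n(s)$ by at most $|b_n|/a_n$. Suppose that $Y^t=0$. Applying \eqref{e:cl} at the times $T_i<t$ gives $\liminf_nW_n(t)\ge W(t)$. Covering $[0,t]$ by finitely many neighborhoods in which the error in \eqref{e:cl} is eventually below $\epsilon$ gives $\limsup_nW_n(t)\le W(t)+2\epsilon$. Thus the monotone functions $W_n$ converge to $W$ on a dense set containing $0$ and $1$. This implies $M_1$ convergence~\cite[Corollary 12.5.1]{Wh}, and \eqref{e:joint} follows.

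Under \eqref{e:ATq}, relation \eqref{e:cl} shows that all limit points of the completed graphs of the $V_n$ lie on the completed graph of $V$. Conversely, every point of the latter graph is approached by the former, because they are connected and $V_n\to V$ on a dense set. So $V_n\to V$ in $M_2$ as well.

\smallskip
\emph{Necessity.} Let $V$ have jumps of both signs, and let (ii) hold with a topology $\tau'$. Open sets below are $\tau'$-open.

\emph{Step 1: $\sigma\ne0$ on $\cQ$, and $B:=\sup_{q\in\cQ}\sup_j|S_{\hat q}(j)|<\infty$.}
Otherwise, by scaling, there are $q^l\in\cQ$ with $\sigma(q^l)\to0$ and $\sup_j|S_{q^l}(j)|\to\infty$. Take $G$ from Lemma~\ref{l:Baire} with $A=D_0$. Let $x\in G\cap D_0$, and let $t\in(0,1)$ be a continuity point of $x$. For large $l$ the function $x+\sigma(q^l)1_{[t,1]}$ belongs to $G$. Lemma~\ref{l:split} then produces elements of $G\cap D_0$ of arbitrarily large norm, a contradiction. In particular $\kappa_\pm\le2B$.

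We prove (T1) and (T2) for the set $\cQ_+=\{q\in\cQ:\sigma(q)>0\}$. The proof for the rest of $\cQ$ is the same with negative jumps. Let
$$A=\{x\in D_0:\Delta x(t)>1\text{ for some }t\}.$$

\emph{Step 2: condition {\rm(T1)}.} Take $G$ and $k$ from Lemma~\ref{l:Baire} for this $A$. Let $H$ be the closure in $\R^2$ of $\{u_t(x):x\in G\cap D_0,\ 0<t<1\}$. It contains a pair $(y_0,y_0+z)$ with $z>1$. Every $(a,b)\in H$ with $b-a>1$ satisfies $|a|\vee|b|\le k$.

Fix $q\in\cQ_+$ and $j$, and put $\rho=\hat q_j$ and $S=S_{\hat q}(j-1)$. By Lemma~\ref{l:split}, applied to positive multiples of $q$,
$$(a,b)\in H,\ b>a\quad\Longrightarrow\quad\big(a+(b-a)S,\ a+(b-a)(S+\rho)\big)\in H.$$
If $\rho>0$, iteration gives
$$(y_l,y_l+z\rho^l)\in H,\qquad y_l=y_0+zS(1+\rho+\dots+\rho^{l-1}),\qquad l\ge0.$$
The bound on $H$ therefore excludes $\rho>1$, and it forces $S=0$ if $\rho=1$. If $z^{-1/2}\le\rho<1$, let $l$ be the largest integer with $z\rho^l>1$. Then $z\rho^l\le1/\rho\le z^{1/2}$, and
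$$2k\ge|y_l-y_0|=|S|\,\frac{z-z\rho^l}{1-\rho}\ge|S|\,\frac{z-z^{1/2}}{1-\rho}.$$
If $\rho<z^{-1/2}$, then $|S|\le B\le B(1-\rho)/(1-z^{-1/2})$. Since $z$ and $k$ do not depend on $q$ or $j$, (T1) follows.

\emph{Step 3: conditions {\rm(T2)} and {\rm(T3)}.} We show that the failure of either condition implies the following statement, for some $\eta>0$.
\begin{itemize}
\item[($*$)] Let $G'$ be open, $x\in G'\cap D_0$ and $\Delta x(t)>1$, and let $O\subset(0,1)$ be an open set containing $t$. Then there are $y\in G'\cap D_0$, an open interval $I$ with $\overline I\subset O$, and $t^*\in O\setminus\overline I$ such that $\osc(y;I)>\eta$ and $\Delta y(t^*)>1$.
\end{itemize}
This statement is impossible. Indeed, take $G$ and $k$ from Lemma~\ref{l:Baire} for $A$ and $\eta$. Apply ($*$) repeatedly, starting from $G'=G$ and $O=(0,1)$. After each application replace $(x,t)$ by $(y,t^*)$, the set $O$ by $O\setminus\overline I$, and $G'$ by the open set $G'\cap\{\osc(\cdot\,;I)>\eta\}$. After $k+1$ steps we reach an element of $G\cap A$ with $N_\eta>k$.

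Write $z=\Delta x(t)>1$. Suppose that (T2) fails on $\cQ_+$ for some $g$. Then there are $q\in\cQ$ with $\sigma(q)=z$, an index $j$ with $q_j>1$, and $M>|j|+1$ such that $S_q$ has oscillation greater than $g$ on $(-M,j-\frac12)$ or on $(j+\frac12,M)$. Lemma~\ref{l:split} with small $\epsilon$ gives ($*$), with $\eta=g$ and $t^*=t'+j/n$.

Suppose that $\kappa_+\kappa_-\ge1$. Choose $q,q'\in\cQ$ and $j,j'$ with
$$\sigma(q)=z,\qquad\sigma(q')<0,\qquad q_j<0,\qquad q_j\,\hat q'_{j'}>1.$$
Since $|S_q(j-1)|+|z-S_q(j)|\ge z-q_j>1$, the function $S_q$ has oscillation greater than $\frac12$ on $(-M,j-\frac12)$ or on $(j+\frac12,M)$ for large $M$. Lemma~\ref{l:split} gives $y'\in G'\cap D_0$, an interval $I$ with $\overline I\subset O$ and $\osc(y';I)>\frac12$, and a time $t_1\in O\setminus\overline I$ with $\Delta y'(t_1)\hat q'_{j'}>1$. Apply the lemma again, to $y'$ at $t_1$, with the open set $G'\cap\{\osc(\cdot\,;I)>\frac12\}$ and the positive multiple of $q'$ whose sum is $\Delta y'(t_1)$. This gives ($*$) with $\eta=\frac12$.

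Hence $\cQ$ is tame, and (i) is equivalent to (ii).

If $\tau'$ is stronger than $M_2$, then \eqref{e:both} shows that almost surely all the values $V(T_i-)+S_{Y_i}(j)$ lie between $V(T_i-)$ and $V(T_i)$. So the inequalities in \eqref{e:ATq} hold for $\nu$-almost every $q$, and by continuity for all $q\in\cQ$.

Finally, (ii) implies (iii) by Prohorov's theorem. Conversely, $D$ with an admissible metrizable topology is a continuous injective image of the Polish space $(D,J_1)$. It is therefore separable and Borel in its completion~\cite[Theorem 15.1]{Ke}. Preiss~\cite{Pr} proved that a separable metrizable coanalytic Prohorov space is Polish. Thus (iii) implies (ii).
\end{proof}

The question in~\cite[Remark 3.3]{Kr} needs only the category argument.

\begin{cor}\label{c:M2}
The space $D$ with the $M_2$ or the $J_2$ topology is neither Polish nor a Prohorov space. The same holds for the usual space $D([0,1],\R)$, in which jumps at $1$ are allowed.
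\end{cor}

\begin{proof}
Let $A$ be the set of nonconstant $\{0,1\}$-valued functions in $D$. Replacing a jump of $x\in A$ by $2k+1$ alternating jumps within a small distance $\epsilon$ of it moves $x$ by at most $\epsilon$ in both Hausdorff graph metrics. Hence $N_{1/2}$ is unbounded on every nonempty relatively open subset of $A$. This means that the closed sets $\{N_{1/2}\le k\}$ are nowhere dense in the closure of $A$, which they cover. So neither space is completely metrizable. The assertion about Prohorov spaces follows from the theorem of Preiss, as above.
\end{proof}

\section{Linear processes and regularly varying sequences}\label{S:appl}

\begin{thm}\label{t:MA}
Let $(X_i)$ be the linear process \eqref{e:MA}, under the assumptions and with the normalization of Section~\ref{S:intro}. Let $U$ be the $\alpha$-stable L\'evy process that is the limit of the normalized partial sums of $(Z_i)$, centered at the mean if $\alpha>1$. Put $W(t)=\sup_{s\le t}\sup_j\varphi_j\Delta U(s)$.
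\begin{itemize}
\item[(a)] Suppose that $\max_j|\varphi_j|<|\beta|$, or that only one coefficient is nonzero. Then there is an admissible Polish topology $\tau$, weaker than $M_1$, such that
$$(V_n,W_n)\dto(\beta U,W)\qquad\text{in }(D,\tau)\times(D,M_1).$$
If \eqref{e:AT} also holds, $\tau$ can be chosen between $M_2$ and $M_1$.
\item[(b)] Suppose that $0<p<1$, that at least two coefficients are nonzero, and that $\max_j|\varphi_j|\ge|\beta|$. Then $V_n$ does not converge in distribution in any admissible Polish topology.
\end{itemize}
\end{thm}

Condition (C) will be checked by truncation, using the following lemma.

\begin{lem}\label{l:approx}
Let $\xi_n\dto\xi$ in a Polish space. Suppose that $\xi_n$ and processes $V_{n,m}$, $m\in\N$, are defined on the same probability space as $V_n$. Suppose also that $V$, $\Pi$, processes $V^{(m)}$ and families $\mathbf Y^{(m)}$ are functions of $\xi$, and that the following conditions hold.
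\begin{itemize}
\item[(1)] $\lim_m\limsup_n\PP(\|V_n-V_{n,m}\|>\epsilon)=0$ for every $\epsilon>0$.
\item[(2)] $\|V^{(m)}-V\|\to0$ in probability, and almost surely $Y^{(m),t}\to Y^t$ in $\ell^1$ for all $t$.
\item[(3)] For almost every value of $\xi$, realizations with $\xi_n\to\xi$ along a subsequence satisfy $V_{n,m}\cto(V^{(m)},\mathbf Y^{(m)})$ along that subsequence for every $m$, with times $t_n$ in \eqref{e:cl} that do not depend on $m$.
\end{itemize}
Then {\rm(C)} holds.
\end{lem}

\begin{proof}
Put $e_{n,m}=\|V_n-V_{n,m}\|$. Since $[0,\infty]^{\N}$ is compact, every subsequence has a further one along which $(\xi_n,(e_{n,m})_m)$ converges in law to some $(\xi,(e_m)_m)$. By Skorohod's representation theorem we may take this convergence to be almost sure. Using regular conditional distributions, we enlarge the probability space so that it also carries the $V_n$ and $V_{n,m}$, with the correct joint law for each $n$.

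By (1), $e_m\to0$ in probability. Hence $e_m+\|V^{(m)}-V\|\to0$ almost surely along a subsequence of $m$. By (3), the left side of \eqref{e:cl} for $V_n$ and $(V,\mathbf Y)$ is at most
$$e_m+\|V^{(m)}-V\|+\|Y^{(m),t}-Y^t\|_1$$
for every $m$. So almost surely it vanishes for all $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:MA}]
Put $\bar Z_i=Z_i-b_n/\beta$ and
$$U_n^j(t)=\frac1{a_n}\sum_{i=1}^{\lfloor nt\rfloor}\bar Z_{i-j},\qquad U_n=U_n^0.$$
Then $V_n=\sum_j\varphi_jU_n^j$, and $U_n\dto U$ in $J_1$; see~\cite{Re86}. Extend $U_n$ by constants outside $[0,1]$. We apply Lemma~\ref{l:approx} with $\xi_n=U_n$, $V=\beta U$, $Y^t=\Delta U(t)\varphi$ and
$$V_{n,m}(t)=\sum_{|j|\le m}\varphi_jU_n(t-j/n).$$
The objects $V^{(m)}$ and $\mathbf Y^{(m)}$ are defined like $V$ and $\mathbf Y$, with the coefficients $\varphi_j1_{\{|j|\le m\}}$. Condition (2) is clear.

For (3), let $\lambda_n$ be time changes tending to the identity such that $\|U_n\circ\lambda_n-U\|\to0$, and put $t_n=\lambda_n(t)$. Then
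$$\lim_{h\downarrow0}\limsup_n\sup_{|s-t|<h}\big|U_n(s)-U(t-)-\Delta U(t)1_{\{s\ge t_n\}}\big|=0.$$
Evaluating at $s-j/n$, multiplying by $\varphi_j$ and summing over $|j|\le m$ gives (3).

For (1), note that for fixed $j$ the difference $U_n^j-U_n(\cdot-j/n)$ is uniformly bounded by the sum of the $|\bar Z_i|/a_n$ with $i$ within $|j|+1$ of $0$ or $n$. This sum tends to zero in probability. Moreover,
$$\E\Big\|\sum_{|j|>m}\varphi_jU_n^j\Big\|^\gamma\le\E\|U_n\|^\gamma\sum_{|j|>m}|\varphi_j|^\gamma.$$
By \eqref{e:sum} it remains to bound $\E\|U_n\|^\gamma$ for large $n$. For $y\ge1$ put $\zeta=\bar Z_11_{\{|\bar Z_1|\le ya_n\}}$. Kolmogorov's inequality gives
$$\PP(\|U_n\|>y)\le n\PP(|\bar Z_1|>ya_n)+\frac{2n|\E\zeta|}{ya_n}+\frac{4n\,\E\zeta^2}{(ya_n)^2}.$$
By Karamata's theorem the right side is at most a constant times $n\PP(|Z_1|>ya_n)$. Here we use $\E\bar Z_1=0$ if $\alpha>1$ and symmetry if $\alpha=1$. By Potter's bounds it is then $O(y^{-\gamma'})$ for any $\gamma'\in(\gamma,\alpha)$, uniformly in large $n$. This proves (1).

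Thus (C) holds, with $\nu$ the image of the L\'evy measure of $U$ under $z\mapsto z\varphi$. All $q\in\cQ$ have $\hat q=\varphi/\beta$. If $\max_j|\varphi_j|<|\beta|$, then (T1) holds because $1-\hat q_j$ is bounded away from zero, (T2) is vacuous for small $\epsilon$, and $\kappa_\pm<1$. If only one coefficient is nonzero, $\cQ$ is clearly tame. So (a) follows from Theorems~\ref{t:top} and~\ref{t:main}.

If $0<p<1$, then $V$ has jumps of both signs and $\kappa_+=\kappa_-$. Tameness then implies $\varphi_j/\beta>-1$ by (T3), and $\varphi_j/\beta\le1$ by (T1). By (T2), the equality $\varphi_j=\beta$ forces all other coefficients to vanish. So $\cQ$ is not tame in case (b). By (C), any limit of $V_n$ in an admissible Polish topology has the law of $V$. Hence (b) follows from Theorem~\ref{t:main}.
\end{proof}

\begin{rem}
The first example of Section~\ref{S:intro} follows from part (b) and~\cite{BaKr}. In the third, $\varphi_0=1>\beta>0$, so (b) applies again. The second satisfies \eqref{e:crit}. In the coupling (C) for that example, $\liminf_n\sup_tV_n(t)\ge\sup_tV(t)$. The inequality is strict with positive probability, by Lemma~\ref{l:supp}, because each cluster overshoots its sum by one third. Since the supremum is $M_2$-continuous, there is no convergence in $M_2$, and hence none in $J_1$, $J_2$ or $M_1$.
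\end{rem}

Now let $(X_i)$ be a general stationary sequence whose marginal law is regularly varying with index $\alpha\in(0,2)$. Choose $a_n$ with $n\PP(|X_1|>a_n)\to1$, let $\mu$ be the vague limit of $n\PP(X_1/a_n\in\cdot\,)$, and put $b_n=\E(X_11_{\{|X_1|\le a_n\}})$. Let $\tilde\ell_0$ be the space of two-sided null sequences modulo shifts, with the metric induced by the supremum norm. We identify a nonzero class with the representative whose first term of maximal modulus has index $0$. Consider the following standard conditions.

\begin{itemize}
\item[(A1)] For some $r_n\to\infty$ with $k_n=\lfloor n/r_n\rfloor\to\infty$, the point processes
$$\Pi_n=\sum_{i=1}^{k_n}\delta_{(i/k_n,\ (X_{(i-1)r_n+1},\dots,X_{ir_n})/a_n)}$$
on $[0,1]\times(\tilde\ell_0\setminus\{0\})$ converge in distribution to a Poisson process $\Pi$ with intensity $\Leb\times\nu$, where $\nu\neq0$ is homogeneous of degree $-\alpha$. Convergence of point measures is tested on bounded continuous functions that vanish when the supremum norm is small.
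\item[(A2)] $\nu(\|q\|_1>1)<\infty$.
\item[(A3)] For every $\epsilon>0$,
$$\lim_{u\downarrow0}\limsup_n\PP\Big(\max_{k\le n}\Big|\sum_{i=1}^k\big(X_i1_{\{|X_i|\le ua_n\}}-\E(X_11_{\{|X_1|\le ua_n\}})\big)\Big|>\epsilon a_n\Big)=0.$$
\end{itemize}
Condition (A1) is the conclusion of~\cite[Theorem 3.6]{BPS}. It is proved there for jointly regularly varying sequences satisfying the anticlustering and mixing Assumptions~1.1 and~3.5 of that paper.

\begin{thm}\label{t:RV}
Under {\rm(A1)--(A3)}, condition {\rm(C)} holds with the cluster measure $\nu$. In particular, if $\nu(\sigma>0)$ and $\nu(\sigma<0)$ are both positive, then $V_n$ converges in distribution in some admissible Polish topology if and only if the support of $\nu$ in $\ell^1\setminus\{0\}$ is tame.
\end{thm}

\begin{proof}
We use the truncation of~\cite{BKS,BPS}. By (A2) and homogeneity, $\nu$ is concentrated on $\ell^1$. Let $q^{(m)}$ be obtained from $q$ by setting its terms of modulus at most $1/m$ equal to zero, and put $c_m=\int_{1/m<|y|\le1}y\,\mu(dy)$. We apply Lemma~\ref{l:approx} with $\xi_n=\Pi_n$ and
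$$V_{n,m}(t)=\sum_{1\le i\le nt\wedge k_nr_n}\frac{X_i}{a_n}1_{\{|X_i|>a_n/m\}}-c_mt,\qquad V^{(m)}(t)=\sum_{T_i\le t}\sigma(Y_i^{(m)})-c_mt.$$
Condition (1) follows from (A3), since
$$\frac n{a_n}\E\big(X_11_{\{a_n/m<|X_1|\le a_n\}}\big)\to c_m\qquad\text{and}\qquad r_n\PP(|X_1|>a_n/m)\to0.$$

Almost surely the $T_i$ are distinct points of $(0,1)$, no term of any $Y_i$ has modulus $1/m$, and only finitely many terms exceed $1/m$ in modulus. If $\Pi_n\to\Pi$, each $Y_i$ is the uniform limit of suitably shifted blocks whose times tend to $T_i$. Let $nt_n$ be the position in the sample that is matched with index $0$ of $Y_i$. For fixed $m$ and large $n$, the summands of $V_{n,m}$ occupy exactly the positions matched with the nonzero terms of the $Y_i^{(m)}$, and they converge to those terms. This gives (3).

For (2), note that by (3) and Skorohod's representation theorem the finite-dimensional distributions of $V_{n,m}-V_{n,m'}$ converge to those of $V^{(m)}-V^{(m')}$. Hence
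$$\PP(\|V^{(m)}-V^{(m')}\|>\epsilon)\le\liminf_n\PP(\|V_{n,m}-V_{n,m'}\|>\epsilon).$$
By (1), the processes $V^{(m)}$ therefore converge uniformly in probability. Their limit $V$ is a L\'evy process with $\Delta V(t)=\sigma(Y^t)$. Since $|\sigma(q^{(m)})|\le\|q\|_1$ and $\int(1\wedge\|q\|_1^2)\,\nu(dq)<\infty$, dominated convergence gives
$$-\log|\E e^{izV(1)}|=\lim_m\int\big(1-\cos z\sigma(q^{(m)})\big)\,\nu(dq)=\int\big(1-\cos z\sigma(q)\big)\,\nu(dq).$$
So $V$ has no Gaussian part. Thus (C) holds, and the last assertion follows from Theorem~\ref{t:main}.
\end{proof}

\begin{cor}
Assume {\rm(A1)--(A3)}, and suppose that $\nu$ is invariant under changing the signs of any set of coordinates. Then $V_n$ converges in distribution in some admissible Polish topology if and only if $\nu$-almost every cluster has exactly one nonzero term.
\end{cor}

\begin{proof}
By the invariance, $V$ has jumps of both signs. The sequences with one nonzero term form a closed tame subset of $\ell^1\setminus\{0\}$, which gives sufficiency.

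Suppose that some $q\in\cQ$ has two nonzero terms, and let $|q_j|$ be maximal. Choose the signs of the other terms one at a time, so that their running sum stays in $[-|q_j|,|q_j|]$. Then give $q_j$ the sign opposite to that of their total (either sign if the total is zero). The resulting element of $\cQ$ has $\sigma=0$ or $\hat q_j\ge1$, and the second possibility violates (T2). So $\cQ$ is not tame.
\end{proof}

\begin{rem}
The invariance in the corollary holds when the signs of the $X_i$ are i.i.d., symmetric and independent of $(|X_i|)$, as they are for GARCH processes with symmetric noise. For such sequences, under (A1)--(A3), any clustering of extremes rules out every admissible Polish topology. In this sense one cannot avoid using a non-Polish topology, as in~\cite{BJL16}, or a larger space, as in~\cite{BPS}.
\end{rem}

\begin{rem}
The topology $\tau$ depends on $\cQ$ only through $K_\pm$ and $\omega$, and some such dependence is unavoidable. The necessity proof uses only the conclusion of Lemma~\ref{l:split}. Hence, if one admissible Polish topology serves a family of sequences satisfying (C) whose limits have jumps of both signs, the union of their cluster supports is tame. The filters $(1-\epsilon,-1+2\epsilon,1-\epsilon)$, $0<\epsilon<\frac12$, all satisfy \eqref{e:crit}, but together they violate (T2).
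\end{rem}

\begin{rem}
Jumps of both signs are needed only in the necessity part, through Lemma~\ref{l:supp}. When $V$ has jumps of one sign, tameness remains sufficient, and we make no claim that it is necessary. Nor do we claim that $\tau$ is invariant under all continuous time changes, since \eqref{e:show1} refers to Lebesgue measure.
\end{rem}

\end{document}
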